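# Rankings Suffice at Twice the Budget: The Distortion of Bipartite Randomized Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Differential Privacy (LDP) lets a user release a point of a finite domain without trusting the collector. The Bipartite Randomized Response mechanism (BRR) of Zhang, Zhu, Chen and Hu favours the $m$ candidates nearest to the true point. It uses numerical distances only to choose $m$, and otherwise uses rankings. We ask how much such a mechanism loses against the best LDP mechanism for the true metric.

On $N$ equidistant points, BRR chooses $m/N\to 1/(e^{\epsilon/2}+1)$. We prove that with this fraction its worst-case error ratio over all finite metric spaces is exactly $\max\{2,\cosh(\epsilon/2)\}$. The best ratio of any ranking-based mechanism is $e^{\epsilon/2}/\sqrt8+O(1)$, and BRR attains it with a different fraction. We also determine, up to absolute constants, the relative excess error of the best ranking-based mechanism with budget $\epsilon$ over the optimum with budget $\epsilon_0$. It becomes bounded at $\epsilon=2\epsilon_0$, and its rate of decay changes again at $\epsilon=3\epsilon_0$.

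## 1 Introduction

Under LDP [1], each user randomizes her value before sending it. The basic tools are Warner's randomized response [2] and its extension to $N$ values, Generalized Randomized Response (GRR) [3]. GRR ignores the distances between values. Zhang et al. [4] proposed BRR, which gives weight $e^\epsilon$ to the $m$ candidates nearest to the true point and weight $1$ to the rest. They find the best $m$ for each true point and then take the smallest of these numbers. The resulting mechanism is never worse than GRR.

This leaves three matters open.

- Beating GRR says little about the gap to the best LDP mechanism.
- The explicit formula for $m$ is derived only for equidistant points on a line.
- Once $m$ is fixed, BRR depends only on how each point ranks the candidates. It is not known how well rankings alone can do, or whether more than two probability levels, as in [5], would use them better.

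We study these matters through *distortion*, a notion from voting theory [6, 7]. Here it is the worst ratio, over all metrics that agree with the rankings, between the error of a mechanism and the least error possible under LDP.

Our **main contributions** are the following.

- **An exact ratio.** With $m/N=1/(e^{\epsilon/2}+1)$, BRR has worst-case distortion exactly $\max\{2,\cosh(\epsilon/2)\}$. For $\epsilon\ge1$ it is within a factor $2$ of the optimum with budget $\ln(4e^{\epsilon/2}-1)$, and no other fraction has this property (Theorem 1). The search for $m$ in [4] can lose a factor $(e^\epsilon+1)/2$.
- **Two levels are asymptotically optimal.** The best distortion of any ranking-based mechanism is $e^{\epsilon/2}/\sqrt8+O(1)$. BRR attains it with $m/N=\sqrt2e^{-\epsilon/2}$ (Theorem 2).
- **The budget that replaces distances.** Against a benchmark with budget $\epsilon_0$, the best distortion is $1+\Theta(\Phi)$ (Theorem 3), where

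$$
\Phi=\begin{cases}e^{\epsilon_0-\epsilon/2},&\epsilon\le2\epsilon_0,\\ e^{2\epsilon_0-\epsilon},&2\epsilon_0\le\epsilon\le3\epsilon_0,\\ e^{(\epsilon_0-\epsilon)/2},&\epsilon\ge3\epsilon_0.\end{cases}\tag{1}
$$

- **A contrast for local errors.** If the largest local error replaces the average, bounded distortion needs a budget of order $e^{\epsilon_0}$ (Theorem 4).

**Roadmap.** Section 2 sets up the problem. Section 3 proves Theorems 1 and 2, and Section 4 treats larger budgets and local errors. Section 5 evaluates the bounds, Section 6 discusses earlier work, and Section 7 concludes. Three proofs are deferred to Appendix A.

## 2 Preliminaries

Throughout, $\epsilon,\epsilon_0>0$. Table 1 lists the notation.

**Table 1: Notation.**

| Symbol | Definition |
|---|---|
| $\mathcal X$, $N$ | domain of true and reported points, and its size |
| $\pi$, $\mathbb E$ | a prior with full support, and the average over $x\sim\pi$ |
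| $d$ | a metric on $\mathcal X$, with zero distances allowed but $d\not\equiv0$ |
| $\epsilon$, $a$ | budget of the ranking-based mechanism, and $a=e^{\epsilon/2}$ |
| $\epsilon_0$, $b$, $\lambda$, $B$ | budget of the benchmark, and $b=e^{\epsilon_0}$, $\lambda=b-1$, $B=b+1$ |
| $g(y)$, $g_*$, $G$ | $\mathbb E\,d(x,y)$, its minimum over $y$, and its average under $\pi$ |

### 2.1 Local Differential Privacy and Expected Error

A mechanism $M$ from $\mathcal X$ to $\mathcal X$ is $\epsilon$-LDP if $M(y|x)\le e^\epsilon M(y|x')$ for all $x,x',y$. Its local and global expected errors are

$$Q^{(x)}(M)=\sum_yM(y|x)d(x,y),\qquad Q_g(M)=\mathbb E\,Q^{(x)}(M).$$

The uniform prior gives the global error of [4]. Let $\mathrm{OPT}$ be the minimum of $Q_g$ over all $\epsilon_0$-LDP mechanisms. GRR with budget $\epsilon_0$ on $k$ values reports the true value with probability $b/(b+k-1)$ and each other value with probability $1/(b+k-1)$.

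### 2.2 Rankings and Distortion

A *profile* gives each $x$ a strict ranking $\succ_x$ of $\mathcal X$, with $x$ first. A metric is *consistent* with the profile if $y\succ_xz$ implies $d(x,y)\le d(x,z)$.

**Definition 1 (Distortion).** For a given profile and prior, the distortion of $M$ is the supremum of $Q_g(M)/\mathrm{OPT}$ over consistent metrics. Let $D(\epsilon,\epsilon_0)$ be the supremum, over all domains, priors and profiles, of the infimum of the distortion over $\epsilon$-LDP mechanisms.

Thus $M$ may depend on the whole profile and the prior, while the benchmark also knows $d$.

All our lower bounds use the uniform prior, and they do not depend on ties or zero distances. Each profile used can be generated by a metric $d_0$ with distinct distances in $[1,2]$. One may then replace $d$ by $d+\tau d_0$ and let $\tau\to0$.

### 2.3 Bipartite Randomized Response

Fix a fraction $p\in(0,1]$ and a base distribution $\mu$ on $\mathcal X$. Put

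$$\delta=\frac1{1+p(e^\epsilon-1)},\qquad A=\delta e^\epsilon .$$

**Algorithm 1: $\mathrm{BRR}(p,\mu)$ on input $x$.**

1. Divide $[0,1]$ into intervals of lengths $\mu(y)$, in the order $\succ_x$.
2. Let $W(y|x)$ be the proportion of $[0,p]$ covered by the interval of $y$.
3. Report $y$ with probability $\delta\mu(y)+(1-\delta)W(y|x)$.

These probabilities lie between $\delta\mu(y)$ and $A\mu(y)$, so the mechanism is $\epsilon$-LDP. We write $\mathrm{BRR}(p)$ when $\mu=\pi$. For uniform $\pi$ and integral $m=pN$, this is the mechanism of [4] with $m$ high-weighted candidates. If $pN$ is not an integer, one candidate receives an intermediate weight.

Write $T(x)=\sum_yW(y|x)d(x,y)$.

**Lemma 1.** *Let $d$ be consistent. The minimum of $\sum_yK(y)d(x,y)$ over distributions $K$ with $\delta\mu\le K\le A\mu$ is $Q^{(x)}(\mathrm{BRR}(p,\mu))$. The minimum over distributions with $K\le\mu/p$ is $T(x)$.*

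*Proof.* Moving mass to a higher-ranked candidate never increases the sum. So it is optimal to start from the lower bounds and fill the candidates to capacity in the order $\succ_x$. ∎

Taking $K=\pi$ shows that $Q_g(\mathrm{BRR}(p))\le G$.

### 2.4 Design Consideration

The choice of $p$ faces two challenges.

- A small $p$ makes the noise rate $\delta$ large. This is costly when the domain consists of two tight clusters.
- A large $p$ spreads the report beyond the cluster of the true point. This is costly when there are many small clusters.

A single profile can be consistent with both situations. We shall see that, to leading order, nothing worse can happen.

## 3 Distortion of BRR in General Metric Domains

### 3.1 The Form of an Optimal Mechanism

We use the staircase decomposition of Kairouz, Oh and Viswanath [3]. A *staircase family* for $b$ is a finite list of weights $\nu_j>0$, sets $S_j\subseteq\mathcal X$ and points $y_j$ such that

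$$\sum_j\nu_j\big(1+\lambda\mathbf 1_{S_j}(x)\big)=1\quad\text{for all }x.\tag{2}$$

Put $t_j=\pi(S_j)$, $g_j=g(y_j)$ and $c_j=\mathbb E[\mathbf 1_{S_j}(x)d(x,y_j)]$. The *cost* of the family is $\sum_j\nu_j(g_j+\lambda c_j)$.

Let $\eta=\sum_j\nu_j$ and $\sigma=\sum_{j:x\in S_j}\nu_j$. By (2), $\sigma$ does not depend on $x$, and

$$\eta+\lambda\sigma=1,\qquad \sum_j\nu_jt_j=\sigma,\qquad\eta\ge1/b.\tag{3}$$

In particular, $\eta\ge2\sigma$ if and only if $\sigma\le1/B$.

**Lemma 2.** *$\mathrm{OPT}$ is the least cost of a staircase family. If an optimal family has $\eta<2\sigma$, then $G\le2\,\mathrm{OPT}$.*

*Proof.* If $M$ is $\epsilon_0$-LDP, each function $M(y|\cdot)$ takes values in some interval $[u,bu]$. Slicing by level sets writes it as a nonnegative combination of functions $1+\lambda\mathbf 1_S$. Conversely, merging the members of a family that have the same $y_j$ gives an $\epsilon_0$-LDP mechanism. In both directions the cost equals $Q_g$.

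By linear programming duality there is a function $v$ with $\mathbb Ev=\mathrm{OPT}$ and

$$\mathbb E\big[(1+\lambda\mathbf 1_S(x))(d(x,y)-v(x))\big]\ge0\quad\text{for all }S,y,$$

with equality for the members of an optimal family. Comparing $S_j$ with $S_j\setminus\{x\}$ gives $d(x,y_j)\le v(x)$ for $x\in S_j$. If $\eta<2\sigma$, any two points $x,x'$ lie in a common $S_j$. Hence $d(x,x')\le v(x)+v(x')$, and averaging gives the claim. ∎

### 3.2 Exact Ratio for the Explicit Fraction

Let $p_*=1/(e^{\epsilon/2}+1)$ be the limiting fraction found in [4] for equidistant points. For this fraction, $\delta=1/a$ and $A=a$.

**Theorem 1.** *Take the worst case over all domains, priors and profiles.*

1. *For $\epsilon_0=\epsilon$, the distortion of $\mathrm{BRR}(p_*)$ is exactly $\max\{2,\cosh(\epsilon/2)\}$.*
2. *For $\epsilon\ge1$ and every $\epsilon_0$, it is exactly*
$$\max\Big\{2,\ \frac{e^{\epsilon_0}+1}{2e^{\epsilon/2}}\Big\}.$$
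3. *If $e^{\epsilon_0}=4e^{\epsilon/2}-1$, then $\mathrm{BRR}(p)$ has distortion greater than $2$ for every $p\ne p_*$.*

The main step is the next lemma, proved in Appendix A.1. Its proof joins two points, each with law $\pi$, through a common report of the benchmark. It does so while keeping their joint density between $1/a$ and $a$.

**Lemma 3.** *Suppose that $B=4a\ge6$, or that $b=a^2<3$. Then $Q_g(\mathrm{BRR}(p_*))$ is at most twice the cost of any staircase family for $b$ with $\eta\ge2\sigma$.*

*Proof of Theorem 1.* **Upper bounds.** Write $Q_g$ for the error of $\mathrm{BRR}(p_*)$. First let $\epsilon\ge1$, so that $4a\ge6$. Since $\mathrm{OPT}$ is nonincreasing in $b$, we may assume $B\ge4a$.

Take an optimal family. If $\eta<2\sigma$, then $Q_g\le G\le2\,\mathrm{OPT}$ by Lemma 2. Otherwise $\sigma\le1/B$. Put $\lambda'=4a-2\le\lambda$, and divide all weights by

$$\eta+\lambda'\sigma=1-(B-4a)\sigma\ \ge\ 4a/B.$$

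This gives a staircase family for $b'=4a-1$. It still has $\eta\ge2\sigma$, and its cost is at most $\frac B{4a}\mathrm{OPT}$. Lemma 3 yields $Q_g\le\frac B{2a}\mathrm{OPT}$. When $\epsilon_0=\epsilon$, we have $B/(2a)=\cosh(\epsilon/2)$.

If $\epsilon_0=\epsilon<1$, then $b=a^2<3$. Lemmas 2 and 3 then give $Q_g\le2\,\mathrm{OPT}$ directly.

**Lower bounds.** We use two domains, for an arbitrary $p$.

*Two clusters.* Split the points equally between two locations at distance $1$. BRR reports the wrong location with probability at least $\delta/2$, and binary randomized response has error $1/B$. The ratio is at least $B\delta/2$, which equals $B/(2a)$ for $p_*$.

*A star.* Take a centre at distance $1$ from $N-1$ leaves. A fraction $t$ of the leaves coincide, and all other pairs of leaves are at distance $2$. As $N\to\infty$, BRR has error at least $2-2At^2-o(1)$. Always reporting the centre has error at most $1$, so $t=0$ gives the ratio $2$. This completes claims 1 and 2.

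For claim 3, let $B=4a$. If $p<p_*$, then $\delta>1/a$, and the two clusters give a ratio above $2$. If $p>p_*$, then $A<B/4$, and we use the star with $t\to2/B$. Map the coinciding leaves to one of themselves, map all other points to the centre, and apply binary randomized response. The error tends to $1-t+1/B=1-1/B$, whereas $2-2At^2>2(1-1/B)$. ∎

**Comparison with the search for $m$.** Add to the two clusters one point at distance $1$ from all others. Its locally optimal $m$ is $1$, so Algorithm 2 of [4] returns GRR. As $N\to\infty$, the error of GRR tends to $1/2$, while $\mathrm{OPT}\le1/B+o(1)$.

The search can therefore lose a factor $(e^\epsilon+1)/2=e^{\epsilon/2}\cosh(\epsilon/2)$ at equal budgets, although it knows the distances. In exchange it guarantees that no point does worse than under GRR, which the fixed fraction does not.

### 3.3 The Best Ratio Obtainable from Rankings

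**Theorem 2.** *For all $\epsilon,\epsilon_0>0$,*

$$\frac{b+1}{\sqrt8\,a+1/2}\le D(\epsilon,\epsilon_0)\le2+(b-1)\Big(\frac1{\sqrt8\,a}+\frac3{a^2}\Big).$$

*For $e^\epsilon\ge8$, the upper bound holds for $\mathrm{BRR}(\sqrt2e^{-\epsilon/2})$. In particular,*

$$\big|D(\epsilon,\epsilon)-e^{\epsilon/2}/\sqrt8\big|\le5 .$$

The lower bounds here and in Theorem 3 come from one profile, analysed in Appendix A.2.

**Lemma 4.** *Let $D=D(\epsilon,\epsilon_0)$. For every even $L\ge2$ there is $s\in[0,1]$ such that*

$$D\ge\frac{BLs}{2a^2},\qquad D\ge1+\frac{Ls}{2a^2},\tag{4}$$

$$D\Big(1-\frac kL\cdot\frac b{b+k-1}\Big)\ge1-\frac{ks}L\qquad(k=1,\dots,L).\tag{5}$$

*Proof of Theorem 2.* **Lower bound.** Taking $k=L$ in (5) gives $1-s\le DL/B$. With the first inequality of (4), this gives $B\le D(L+2a^2/L)$. Let $L\ge2$ be an even integer within $1$ of $\sqrt2a$. Then

$$L+2a^2/L=\sqrt8a+(L-\sqrt2a)^2/L\le\sqrt8a+1/2 .$$

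**Upper bound.** Take $\mu=\pi$, so that $Q_g=\delta G+(1-\delta)\mathbb ET$. We share the noise cost $G$ among the points by setting

$$h(x)=2\sum_{x'}\pi(x')\,d(x,x')\frac{g(x)}{g(x)+g(x')}.$$

By symmetry, $\mathbb Eh=G$.

Fix a point $y$ and a nonempty set $S$. Put $t=\pi(S)$ and $c=\mathbb E[\mathbf 1_S(x)d(x,y)]$. The triangle inequality through $y$ gives

$$\sum_{x,x'\in S}\pi(x)\pi(x')d(x,x')\le2tc,\qquad\mathbb E[\mathbf 1_Sg]\le c+tg(y).\tag{6}$$

In $\mathbb E[\mathbf 1_Sh]$, the pairs inside $S$ contribute exactly the first sum in (6). For $x'\notin S$ we use $d(x,x')\le g(x)+g(x')$. Hence

$$\mathbb E[\mathbf 1_Sh]\le2tc+2(1-t)\big(c+tg(y)\big)=2c+2t(1-t)g(y).$$

Next let $\beta=(1-t/p)/(1-t)$ if $t<p$, and $\beta=0$ otherwise. The distribution $\beta\pi+(1-\beta)\pi(\cdot\,|S)$ is at most $\pi/p$. By Lemma 1 and (6),

$$\mathbb E[\mathbf 1_ST]\le\beta\big(c+tg(y)\big)+2(1-\beta)c\le2c+\beta tg(y).$$

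Thus $H=\delta h+(1-\delta)T$ satisfies $\mathbb EH=Q_g$ and

$$\mathbb E[\mathbf 1_SH]\le2c+\psi g(y),\qquad\text{where }\psi=\sup_t\big(2\delta t(1-t)+\beta t\big).$$

Take an optimal family, multiply (2) by $H(x)$, and average. Since $Q_g\le G\le2g_j$ for every $j$,

$$Q_g=\sum_j\nu_j\big(Q_g+\lambda\mathbb E[\mathbf 1_{S_j}H]\big)\le\sum_j\nu_j\big(2g_j+2\lambda c_j+\lambda\psi g_j\big)\le(2+\lambda\psi)\mathrm{OPT}.$$

Suppose $a^2\ge8$, and let $p=\sqrt2/a\le1/2$. Then $\delta\le1/(pa^2)=p/2$. For $t\ge p$, the expression defining $\psi$ is at most $\delta/2\le p/4$. For $t<p$, it is at most

$$2\delta p+\frac p{4(1-p)}\le\frac p4+\frac32p^2=\frac1{\sqrt8a}+\frac3{a^2}.$$

If $a^2<8$, report an independent sample from $\pi$. The same argument applies with $H=h$ and $\psi=1/2$, and here $1/2\le1/(\sqrt8a)+3/a^2$.

Setting $b=a^2$ gives the last statement. ∎

## 4 Exploring Larger Budgets and Local Errors

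### 4.1 BRR with a Balanced Base

Theorem 2 shows that the distortion is bounded exactly when $\epsilon\ge2\epsilon_0-O(1)$. With base $\pi$, the star keeps the distortion at least $2$ for every budget. To do better, we choose a base that is its own output distribution. The fixed point below is a form of the ordinal Lindahl equilibrium used by Song, Nguyen and Lin [8].

**Lemma 5.** *Let $0<p\le1/3$. There is a base $\mu$, depending only on $p$, the profile and the prior, such that for every consistent $d$ and every $y$,*

$$\gamma(y):=\sum_z\mu(z)d(y,z)\le3g(y),\qquad\mathbb E\big(T(x)-d(x,y)\big)_+\le3p\,g(y).$$

*Proof.* For $u\in[0,N]^{\mathcal X}$, and $z$ in position $r$ of $\succ_x$, put

$$\theta_x(z)=\min\{1,(u_x-r+1)_+\},\qquad F(z)=\mathbb E\,\theta_x(z).$$

Map $(\mu,u)$ to the set of pairs $(\mu',u')$ with two properties:

- the distribution $\mu'$ is supported on the maximizers of the function $F$ defined by $u$;
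- the array $\theta'$ defined by $u'$ has $\sum_z\mu(z)\theta'_x(z)=p$ for all $x$.

The last sum is continuous and nondecreasing in $u'_x$, and runs from $0$ to $1$. So the map has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point.

At the fixed point, $\sum_z\mu(z)F(z)=p$. Hence $F\le p$ everywhere, with equality on the support of $\mu$. Also $W(z|x)=\mu(z)\theta_x(z)/p$, and therefore

$$\mathbb E\,W(z|x)=\mu(z).\tag{7}$$

If $\theta_x(y)<1$, then $W(\cdot|x)$ gives no mass to candidates ranked below $y$, so $T(x)\le d(x,y)$. The remaining points $x$ have prior mass at most $F(y)\le p$. For them, Lemma 1 with $K=\mu$ gives $T(x)\le d(x,y)+\gamma(y)$. Thus

$$\mathbb E\big(T(x)-d(x,y)\big)_+\le p\,\gamma(y).$$

By (7) and the triangle inequality, $\gamma(y)\le g(y)+\mathbb ET\le2g(y)+p\gamma(y)$. So $\gamma(y)\le3g(y)$, and both claims follow. ∎

**Theorem 3.** *For all $\epsilon,\epsilon_0>0$, with $\Phi$ as in (1),*

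$$\Phi/512\le D(\epsilon,\epsilon_0)-1\le62\,\Phi .$$

*The upper bound holds for $\mathrm{BRR}(p,\mu)$ with suitable $p$ and $\mu$.*

*Proof.* Put $\rho=b/a$ and $\zeta=\sqrt b/a$. Then $\Phi=\rho$ if $\rho\ge1$, and $\Phi=\max\{\rho^2,\zeta\}$ if $\rho\le1$.

**Upper bound.** If $\rho\ge1/5$, Theorem 2 gives $D-1\le1+4\rho\le9\rho\le45\Phi$.

Let $\rho<1/5$, and set $\delta=\min\{1/(8b),\zeta\}$. Then $\delta a^2\ge3$, so the corresponding fraction satisfies

$$p=\frac{1-\delta}{\delta(a^2-1)}\le\frac1{\delta a^2}\le\frac13 .$$

Take $\mu$ from Lemma 5. The triangle inequality through a minimizer of $g$ gives $\mathbb E\sum_z\mu(z)d(x,z)\le4g_*$. Hence

$$Q_g\le\mathbb ET+4\delta g_*\le\frac Z{1-4\delta},\qquad\text{where }Z=(1-4\delta)\mathbb ET+4\delta g_* .$$

Take an optimal family. By (3) and Lemma 5,

$$(1-\eta)\mathbb ET=\lambda\sum_j\nu_j\mathbb E[\mathbf 1_{S_j}T]\le\lambda\sum_j\nu_j(c_j+3pg_j).$$

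Lemma 5 also gives $\mathbb ET\le(1+3p)g_*$. Since $4\delta\le1/b\le\eta$,

$$(\eta-4\delta)\mathbb ET+4\delta g_*\le(1+3p)\eta g_*\le(1+3p)\sum_j\nu_jg_j .$$

Adding these two bounds gives $Z\le(1+3pb)\mathrm{OPT}$. Now $4\delta\le1/2$ and $pb\le\max\{8\rho^2,\zeta\}$, so

$$D-1\le2(3pb+4\delta)\le48\rho^2+14\zeta\le62\Phi .$$

**Lower bound.** If $\rho\ge8$, Theorem 2 gives $D\ge\rho/4$, so $D-1\ge\rho/8$.

For the other cases we use Lemma 4 with some even $L\ge b$. Take $k=\lceil b\rceil$ in (5), so that $b/(b+k-1)\ge1/2$. This gives

$$s\le1/4\quad\Longrightarrow\quad D-1\ge b/(4L).\tag{8}$$

If $\rho\le8$, let $L$ be the least even integer that is at least $64a^2/b$. Then $b\le L\le128a^2/b$. If $s\le1/4$, (8) gives $D-1\ge\rho^2/512$. Otherwise the first inequality of (4) gives $D\ge8$, which is stronger. This settles all cases with $\epsilon\le3\epsilon_0$.

If $\epsilon\ge3\epsilon_0$, let $L$ be the least even integer that is at least $a\sqrt b$. Then $b\le L\le2a\sqrt b$. Either (8) or the second inequality of (4) gives $D-1\ge\zeta/8$. ∎

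The choice of $\delta$ explains the transition at $3\epsilon_0$. The two excess terms $pb$ and $\delta$ balance at $\delta\approx\zeta$. But the two-cluster metric forces $\delta=O(1/b)$, and this constraint stops binding only when $\epsilon\ge3\epsilon_0-O(1)$.

### 4.2 The Largest Local Error

Define $D_{\max}$ as in Definition 1, with $\max_xQ^{(x)}$ in place of $Q_g$ for both the mechanism and the benchmark.

**Theorem 4.** *Uniformly in $\epsilon,\epsilon_0>0$,*

$$D_{\max}(\epsilon,\epsilon_0)=\Theta\Big(1+\frac{e^{\epsilon_0}}{1+\epsilon}\Big).$$

*As $\epsilon\to\infty$, $D_{\max}(\epsilon,\epsilon)=(\ln2+o(1))\,e^\epsilon/\epsilon$.*

The proof is in Appendix A.3. It combines a packing bound for LDP with the doubling procedure and the binary-tree instance of Burkhardt et al. [9].

## 5 Numerical Evaluations

Table 2 evaluates the formulas of Section 3 at $\epsilon_0=\epsilon$. The entries are proved worst-case ratios, and no experiments are involved. For every $\epsilon\le2\ln(2+\sqrt3)\approx2.63$, $\mathrm{BRR}(p_*)$ is within a factor $2$ of optimal on every finite metric space.

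**Table 2: Worst-case ratio to the optimal $\epsilon$-LDP mechanism.**

| $\epsilon$ | BRR with the search of [4], at least | $\mathrm{BRR}(p_*)$ | Any ranking-based mechanism, at least |
|---|---|---|---|
| 2 | 4.19 | 2 | 1.02 |
| 4 | 27.7 | 3.76 | 2.59 |
| 6 | 202 | 10.07 | 7.05 |
| 8 | 1490 | 27.31 | 19.2 |

## 6 Related Work

### 6.1 Optimal LDP Mechanisms

Kairouz, Oh and Viswanath [3] introduced the staircase decomposition behind Lemma 2. Ghazi et al. [10] proved that randomized response on bins is optimal on the line when the prior and the loss are known. The fraction $p_*$ already occurs in the piecewise mechanism of Wang et al. [11], and in the optimization over piecewise densities on an interval by Zheng, Mishra and Hu [12].

For general domains, Zhang et al. [4] proved that BRR is at least as good as GRR, and compared it experimentally with the multi-level mechanism L-SRR [5]. We know of no earlier bound comparing BRR, or another ranking-based local randomizer, with the optimum on arbitrary metrics.

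### 6.2 Optimization from Rankings

Distortion is due to Procaccia and Rosenschein [6], and its metric version to Anshelevich et al. [7]. Routing a pair of points through an optimal location, as in (6), is the standard analysis of random dictatorship [13]. Sakaue et al. [14] study differential privacy in metric voting, where one winner is computed from the whole electorate.

The closest work is that of Burkhardt et al. [9], who study clustering in the same ranking model. For $k$-center they show that bounded distortion needs $\Omega(2^k)$ centres and that $2^{k-1}$ suffice. For $k$-median the number needed also grows with the domain. Theorem 4 inherits the $k$-center behaviour. Theorems 1–3 avoid the $k$-median obstacle because a private benchmark must itself pay for every report that it uses.

Lemma 5 builds on stable lotteries [15] and on the equilibria of Nguyen and Song, as developed in [8]. Cai et al. [16] bound the metric distortion of stable lotteries. Banihashem et al. [17] compare a committee with the best single candidate, and Peters [18] relates undominated committees to distortion. The second inequality of Lemma 5 is in the spirit of these works.

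## 7 Conclusion

The fraction that BRR selects on equidistant points has an exact guarantee on every finite metric space. With a retuned fraction, BRR is asymptotically optimal among all ranking-based mechanisms. For the global error, doubling the privacy budget makes up for not knowing the distances, up to a constant factor, and no smaller multiple does.

Three points remain open. The constants in Theorem 3 are not sharp. The formula in Theorem 1 for unequal budgets is proved only for $\epsilon\ge1$. Finally, the balanced base comes from a fixed-point theorem, and we give no running time for finding it.

## Appendix A: Proofs

### A.1 Proof of Lemma 3

By the *row sum* of a function $R(x,x')$ we mean $\sum_{x'}\pi(x')R(x,x')$. We construct a symmetric $R$ with row sums $1$ and values in $[1/a,a]$.

**Construction.** For one member of the family, drop the index $j$, and write $i=\mathbf 1_S(x)$ and $i'=\mathbf 1_S(x')$. Put

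$$\kappa=\min\{\lambda,1/t\},\qquad\omega(x,x')=\kappa(i+i')+\frac{\lambda-\kappa}t\,ii' .$$

If $t=0$, take $\kappa=\lambda$ and $\omega=0$. The function $\omega$ is symmetric and nonnegative, with row sum $\kappa t+\lambda i$. Define

$$R_0=\sum_j\nu_j\omega_j,\qquad w=\sum_j\nu_j(1-\kappa_jt_j)\ge0 .$$

By (2), $R_0$ has row sums $1-w$.

We have $\kappa\le\lambda=B-2\le B^2/8$. When $i=i'=1$, the value of $\omega$ is either $2\lambda$ or $B/t-1/t^2$, and both are at most $B^2/4$. Therefore $\omega\le B^2(i+i')/8$. Both hypotheses imply $B\le4a$, and $\sigma\le1/B$, so

$$R_0\le\sigma B^2/4\le B/4\le a .$$

We place the missing mass $w$ in proportion to the unused capacity:

$$J=\frac{a-R_0}{a-1+w},\qquad R=R_0+wJ .$$

Both $J$ and $R$ are symmetric and nonnegative, with row sums $1$. The value of $R$ is a fixed convex combination of $R_0$ and $a$, so $R\le a$. If $R_0\le1-w$, then $J\ge1$. If $R_0\ge1-w$, then $R\ge1$. Hence

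$$R\ge\min\{1,R_0+w\}.$$

Write $R_0+w=\sum_j\nu_j\tilde\omega_j$, where $\tilde\omega=\omega+1-\kappa t$. We show that this sum is at least $1/a$.

**The case $B=4a\ge6$.** We claim that

$$\tilde\omega\ge\frac4B+\Big(4-\frac4B\Big)(i+i')-4t.\tag{9}$$

If $t\le1/\lambda$, then $\tilde\omega=1+\lambda(i+i'-t)$. Since $\lambda\ge4$, the difference between the two sides of (9) is at least

$$1-4/B-(\lambda-4)/\lambda=4/\lambda-4/B\ge0 .$$

If $t>1/\lambda$, then $\tilde\omega=\omega$, and there are three cases.

- For $i+i'=0$, we have $\omega=0\ge4/B-4t$.
- For $i+i'=1$, we have $\omega=1/t\ge4-4t$.
- For $i+i'=2$, it suffices to show $\omega\ge8-4t$. If $t\le1/4$, then $\omega\ge2/t\ge8$. Otherwise use $\omega\ge6/t-1/t^2=9-(1/t-3)^2$. This is at least $8$ on $[1/4,1/2]$, and at least $4/t\ge8-4t$ on $[1/2,1]$.

Summing (9) with weights $\nu_j$ and using (3) gives

$$R_0+w\ge\frac{4\eta}B+\Big(4-\frac8B\Big)\sigma=\frac4B(\eta+\lambda\sigma)=\frac1a .$$

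**The case $b=a^2<3$.** Put $\phi=1+\lambda(i+i'-t)$. By (3), $\sum_j\nu_j\phi_j=1$. If $t\le1/\lambda$, then $\tilde\omega=\phi\ge0$. For $\lambda\le1$ this covers every member, and $R_0+w=1$.

Let $1<\lambda<2$ and $t>1/\lambda$.

- For $i+i'=0$, we have $\phi<0=\tilde\omega$.
- For $i+i'=1$, we have $\tilde\omega/\phi=1/(t(b-\lambda t))\ge4\lambda/b^2\ge8/9$.
- For $i+i'=2$, we have $\tilde\omega-\phi=(\lambda t-1)(1-t)^2/t^2\ge0$.

So $\tilde\omega\ge\frac89\phi$ for every member. Since $a>\sqrt2$, this gives $R_0+w\ge8/9>1/a$.

**The cost.** We now have $1/a\le R\le a$. Lemma 1 with $K(x')=\pi(x')R(x,x')$ gives

$$Q_g(\mathrm{BRR}(p_*))\le\sum_{x,x'}\pi(x)\pi(x')R(x,x')d(x,x').$$

Moreover,

$$R=\sum_j\nu_j\big(\omega_j+(1-\kappa_jt_j)J\big).$$

The $j$th bracket is symmetric and nonnegative, with row sum $1+\lambda\mathbf 1_{S_j}(x)$. Apply $d(x,x')\le d(x,y_j)+d(x',y_j)$ to the $j$th term. Its contribution is at most $2\nu_j(g_j+\lambda c_j)$, which proves the lemma. ∎

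### A.2 Proof of Lemma 4

We may assume $D<\infty$. Take $L$ blocks $V_1,\dots,V_L$ of $n$ points each, grouped into two halves of $L/2$ blocks. Add one more point, the hub, and use the uniform prior on these $N=Ln+1$ points.

Order the pairs of distinct points by the four classes in the table below, from left to right, breaking ties in a fixed way. This defines the profile. The three rows are consistent metrics, where $I$ is any set of blocks.

| Metric | Same block | Same half, different blocks | Pair containing the hub | Different halves |
|---|---|---|---|---|
| $d_1$ | 0 | 0 | 1 | 1 |
| $d_2$ | 1 | 1 | 1 | 2 |
| $d_I$ | 0 for blocks in $I$, otherwise 1 | 1 | 1 | 1 |

Choose an $\epsilon$-LDP mechanism $M$ with distortion at most $D+1/n$. Let $X$ be its input and $Y$ its output, and put $P_l=\Pr[Y\in V_l\mid X\in V_l]$. Let $n\to\infty$ along a subsequence on which $\frac1L\sum_lP_l$ converges, and call the limit $s$.

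Privacy has two consequences. First, every input is sent into $V_l$ with probability at least $P_l/a^2$. So $X$ and $Y$ lie in different halves with probability at least $Ls/(2a^2)-o(1)$. Second, $M(x|x)\le a^2M(x|x_0)$ for any fixed $x_0$, so $\Pr[Y=X]\le a^2/N=o(1)$.

Under $d_1$, the error of $M$ is at least $Ls/(2a^2)-o(1)$. Binary randomized response between the halves has error $1/B+o(1)$. This gives the first inequality of (4).

Under $d_2$, the error of $M$ is at least $1+Ls/(2a^2)-o(1)$. Always reporting the hub has error at most $1$. This gives the second inequality of (4).

Finally, let $I$ consist of the $k$ blocks with the smallest $P_l$. Under $d_I$, the error of $M$ is at least $1-ks/L-o(1)$. For the benchmark, pick one representative of each block in $I$. Map each point of these blocks to its representative, map all other points to any one representative, and apply GRR to the $k$ representatives. The error is at most

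$$1-\frac kL\cdot\frac b{b+k-1}+o(1).$$

This gives (5). ∎

### A.3 Proof of Theorem 4

Let $\mathrm{OPT}_{\max}$ be the least value of $\max_xQ^{(x)}$ under $\epsilon_0$-LDP.

**A packing bound.** If $n\ge2$ points are pairwise at distance at least $r$, then

$$r\le\max\Big\{2,\ 1+\frac b{n-1}\Big\}\,\mathrm{OPT}_{\max}.\tag{10}$$

To see this, draw the input uniformly from these points and condition on the output $y$. Let $u$ be the distance from $y$ to the nearest of them. If $u\ge r/2$, the conditional error is at least $r/2$.

Otherwise, the nearest point has posterior probability at most $q=b/(b+n-1)$, and the others are at distance at least $r-u\ge u$. The conditional error is then at least

$$qu+(1-q)(r-u)\ge r\min\{1/2,\,1-q\}.$$

This proves (10). With $n=2$, it shows that the diameter is at most $B\cdot\mathrm{OPT}_{\max}$.

**Upper bound.** Following [9], start with a set $C_0$ of one centre. Given $C_i$, assign each point to its highest-ranked centre. Form $C_{i+1}$ by adding, for each centre, the assigned point that this centre ranks lowest. Only rankings are used, and $|C_j|\le2^j$.

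Let $r_i=\max_xd(x,C_i)$, which is nonincreasing in $i$. Each $C_{i+1}$ contains a point at distance $r_i$ from $C_i$. So if $r_j>0$, the set $C_{j+1}$ contains $j+2$ points that are pairwise at distance at least $r_j$.

Map the input to its centre in $C_j$ and apply GRR on $C_j$ with budget $\epsilon$. Every local error is at most $r_j$ plus $2^j/a^2$ times the diameter. By (10), for every integer $j\ge0$,

$$D_{\max}\le2+\frac b{j+1}+\frac{B\,2^j}{a^2}.\tag{11}$$

**Lower bound.** Let $\mathcal X=\{0,1\}^j$ with $j\ge1$, and rank by the length of the common prefix, as in [9]. Every $\epsilon$-LDP mechanism has $\sum_zM(z|z)\le a^2$. So some $z$ has $M(z|z)\le a^22^{-j}$.

Partition $\mathcal X$ into $j+1$ parts by the length of the common prefix with $z$. Put distance $0$ within parts and $1$ between parts. This metric is consistent, because each part is a full subtree. The local error of $M$ at $z$ is at least $1-a^22^{-j}$. GRR on the parts has every local error equal to $j/(b+j)$. Hence

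$$D_{\max}\ge(1-a^22^{-j})(1+b/j).\tag{12}$$

**Choice of $j$.** For the uniform estimate, take $j=\lfloor\epsilon/(2\ln2)\rfloor$ in (11) and $j=\lceil\epsilon/\ln2\rceil+1$ in (12). For $\epsilon_0=\epsilon\to\infty$, take $j=\lfloor(\epsilon-2\ln\epsilon)/\ln2\rfloor$ in (11) and $j=\lceil(\epsilon+2\ln\epsilon)/\ln2\rceil$ in (12). Both bounds are then $(\ln2+o(1))e^\epsilon/\epsilon$. ∎
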